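# Lecture or Tutor: On the Complexity of Partitioning a Class of Regularized Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher must bring every student in a class within squared distance $\epsilon$ of a target model, and may split the class into sections with separate training sets. The optimal split is known for two one-dimensional families of learners, where it consists of many small sections. We study the problem in any fixed dimension $d$ as $\epsilon\to0$. Our students share a smooth convex loss, differ in their smooth regularizers, and are taught from a rich pool of items. We show that the answer changes once their regularizer gradients at the target vary in more than one dimension. For a random class of order $1/\sqrt\epsilon$ such students, we determine the limiting cost of the optimal partition. Nearly every student either attends one of a few lectures or is tutored alone. When the gradients fill a centrally symmetric convex set of dimension at least two, we use Ball's plank theorem to prove that a single lecture is asymptotically optimal. For least squares, partitioning saves at most an absolute constant factor on any convex set of dimension at least two. Over connected sets its largest saving is $\Theta((1+\lambda)\log d)$ for $d\ge2$, where $\lambda$ bounds the curvature of the regularizers.

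&nbsp;

Machine teaching asks for the smallest training set that leads a learner to a target model [Goldman and Kearns, 1995; Shinohara and Miyano, 1991; Zhu *et al.*, 2018]. For a single regularized linear learner the answer is well understood [Liu *et al.*, 2016]. Zhu, Liu and Lopes [2017] extended the question to a class of different learners who hear the same lecture. They also allowed the teacher to divide the class into sections. In their two case studies the best division uses many sections with one training item each, and it can beat the whole-class lecture by a large factor.

Both case studies, however, concern students who differ in a single number. Later work on classrooms moved to other protocols. Yeo *et al.* [2019] teach gradient learners interactively and group them by learning rate or prior knowledge. Lopes and Melo [2019] combine shared and individual demonstrations for inverse reinforcement learners. To our knowledge the original question has remained open: when students differ in several ways, what is the optimal partition, and how much does it save?

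We answer it in the limit of high accuracy, with the dimension fixed, for the smooth regularized learners of Section 2. Each student is summarized by its *pull*, the negative gradient of its regularizer at the target. For a random class of order $1/\sqrt\epsilon$ students whose pulls have dimension greater than one, Theorem 1 gives the exact limiting cost of the optimal partition. It also shows that small groups, which are optimal in one dimension, hold a negligible share of the students.

We then turn to classes whose pulls fill a compact set with more than one point. Call the ratio of the whole-class cost to the optimal partitioned cost the *gain*. We prove the following.

| Set of pulls | Learners | Gain as $\epsilon\to0$ | Result |
|---|---|---|---|
| symmetric convex, dimension $\ge2$ | all in our model | tends to $1$ | Theorem 2 |
| convex, dimension $\ge2$ | least squares | at most an absolute constant | Theorem 3 |
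| connected, $d\ge2$ | least squares | worst case $\Theta((1+\lambda)\log d)$ | Theorem 4 |
| arbitrary | all in our model | unbounded iff the set has zero length | Proposition 1 |

## 1 Limitation of One-Dimensional Partitioning

We first recall the problem. Let $\theta^*\in\mathbb R^d$ be the target and $Z$ a pool of training items. A *lecture* $D$ is a finite multiset of items. All students use the same loss $\ell(\theta,z)$, which is convex in $\theta$. Student $A$ has its own strictly convex regularizer $R_A$ and learns

$$A(D)=\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \sum_{z\in D}\ell(\theta,z)+R_A(\theta).$$

The student *succeeds* if the minimizer exists and $\|A(D)-\theta^*\|^2\le\epsilon$.

**Definition 1 (Class and partition teaching dimension [Zhu *et al.*, 2017])** *For a class $\mathbb A$, let $TD_{\mathbb A,\epsilon}$ be the least size of a lecture on which all its students succeed. Let*

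$$PTD_{\mathbb A,\epsilon}=\min_\pi\sum_{\mathbb S\in\pi}TD_{\mathbb S,\epsilon},$$

*where $\pi$ ranges over partitions of $\mathbb A$ into sections. The gain is $TD_{\mathbb A,\epsilon}/PTD_{\mathbb A,\epsilon}$.*

Sections taught by the empty lecture can be merged. A partition of cost $n$ may therefore be taken to have at most $n+1$ sections.

Zhu *et al.* [2017] computed both quantities for two classes with $d=1$. The first consists of Gaussian learners with noise variance $\sigma^2$, prior variance $\sigma_0^2$, and prior means filling an interval. The second consists of ridge learners with weights filling $[\lambda^L,\lambda^U]$. By their formulas the gains tend, as $\epsilon\to0$, to

$$1+\frac{\sigma^2}{\sigma_0^2}\qquad\text{and}\qquad\frac{\lambda^U-\lambda^L}{\ln\big((1+\lambda^U)/(1+\lambda^L)\big)}.\tag{1}$$

Their construction does not survive in the plane. One item serves a set of prior means of diameter $O(\sqrt\epsilon)$, so a square of prior means needs order $1/\epsilon$ one-item sections. We will see that a whole-class lecture needs only $O(1/\sqrt\epsilon)$ items. This rules out one partition, but the teacher could still mix sections of all scales and shape each lecture to its audience. Our lower bounds cover all such partitions.

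## 2 Teaching a Single Section

Write $r=\sqrt\epsilon$, and let $B$ be the closed Euclidean unit ball. Limits are taken as $r\to0$ unless stated otherwise. Define

$$g_A=-\nabla R_A(\theta^*),\qquad a(D)=\sum_{z\in D}\nabla\ell(\theta^*,z),\qquad h(D)=\sum_{z\in D}\nabla^2\ell(\theta^*,z).$$

We call $g_A$ the *pull* of $A$, and write $g(\mathbb S)$ for the set of pulls of a section. Let $\mathcal H$ be the set of matrices $H$ such that $(0,H)$ lies in the closed convex hull of $\{(a(D),h(D)):|D|\le1\}$. These are the curvatures per item that a long lecture can supply while its gradients cancel.

We assume the following throughout, on a fixed ball around $\theta^*$.

- **(A1) Smooth loss.** Each $\ell(\cdot,z)$ is twice continuously differentiable, $\|\nabla^2\ell(\theta^*,z)\|\le\beta$, and $\|\nabla^2\ell(\theta,z)-\nabla^2\ell(\theta^*,z)\|\le\omega(r)$ for $\|\theta-\theta^*\|\le r$, where $\omega(r)\to0$.
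- **(A2) Smooth regularizers.** Each $\nabla R_A$ is $\lambda$-Lipschitz, and the pulls lie in a fixed bounded set.
- **(A3) Rich pool.** The set $\{a(D):|D|\le n\}$ is closed for every $n$ and contains $B$ for some $n=\kappa$. Also $\gamma I\in\mathcal H$ for some $\gamma>0$.

Then $\mathcal H$ is a compact convex set of positive semidefinite matrices of norm at most $\beta$.

**Example 1** *Logistic regression with $\|x\|\le1$ and $y=\pm1$ satisfies (A1) and (A3). The pool is compact, and single items give every gradient of norm at most $1/(1+e^{\|\theta^*\|})$. Weighting the two labels of $x=s_ie_i$ by their probabilities under $\theta^*$ cancels the gradient and leaves a positive multiple of $e_ie_i^\top$ as Hessian. Suitable $s_i\in(0,1]$ make these multiples equal.*

**Definition 2 (Tutoring cost and lecture cost)** *For $g\in\mathbb R^d$ and a bounded nonempty $S\subset\mathbb R^d$, let*

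$$t(g)=\min\{|D|:a(D)=g\},$$

$$\Gamma(S)=\inf\{w\ge0:\ S\subseteq c+wHB\ \text{ for some }c\in\mathbb R^d,\ H\in\mathcal H\}.$$

Student $A$ learns $\theta^*$ exactly if and only if $a(D)=g_A$. This is the optimality condition used by Liu *et al.* [2016], and $t(g_A)$ is the ordinary teaching dimension of $A$. By (A3), $t(g)\le\kappa\lceil\|g\|\rceil$. The next three lemmas are preparatory. They show that a section with pull set $S$ costs about $\Gamma(S)/r$.

**Lemma 1** *$\Gamma$ is monotone, translation invariant, positively homogeneous, and unchanged by taking convex hulls. It is continuous in the Hausdorff distance, and*

$$\operatorname{diam}(S)/(2\beta)\le\Gamma(S)\le\operatorname{diam}(S)/\gamma.$$

**Proof:** Only continuity is not immediate. Let $S\subseteq c+wHB$ and $\eta>0$. The matrix $M=wH+\eta\gamma I$ belongs to $(w+\eta)\mathcal H$. It commutes with $H$, so $MB$ contains both $wHB$ and $\eta\gamma B$. Hence $S+\eta^2\gamma B\subseteq c+(1+\eta)MB$, which gives $\Gamma(S+\eta^2\gamma B)\le(1+\eta)(\Gamma(S)+\eta)$. ■

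**Lemma 2** *For small $r$, if $A$ succeeds on a lecture $D$ of size $n$, then*

$$g_A\in a(D)+r\,h(D)B+r(n\omega(r)+\lambda)B.\tag{2}$$

*In particular $\|g_A-a(D)\|\le C_0r(n+1)$ for a constant $C_0$.*

**Proof:** By (A1) and (A2), for $u\in B$ the gradient of the student's objective at $\theta^*+ru$ is

$$a(D)+r\,h(D)u-g_A+e,\qquad\|e\|\le r(n\omega(r)+\lambda).\tag{3}$$

If $A$ succeeds, this vanishes for some $u\in B$. ■

**Lemma 3** *Let $S$ be bounded and let the section $\mathbb S$ vary with $r$.*

1. *If $g(\mathbb S)\subseteq S$, then $\limsup r\,TD_{\mathbb S,\epsilon}\le\Gamma(S)$.*
2. *If $g(\mathbb S)\to S$ in the Hausdorff distance, then $\liminf r\,TD_{\mathbb S,\epsilon}\ge\Gamma(S)$.*

**Proof:** (1) Take $c,w,\eta,M$ as in the proof of Lemma 1. Put $Q=(1+\eta)M=w'H'$, where $w'=(1+\eta)(w+\eta)$ and $H'\in\mathcal H$. Every pull has the form $g_A=c+Qu_A$ with $\|u_A\|\le1/(1+\eta)$.

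Fix $\zeta>0$. Choose weights $p_z\ge0$ on finitely many items, of total at most one, whose weighted gradient is within $\zeta$ of $0$ and whose weighted Hessian is within $\zeta$ of $H'$. Take $\lfloor w'p_z/r\rfloor$ copies of each item. By (A3), at most $\kappa w'\zeta/r+O(1)$ further items make the gradient sum exactly $c$. The resulting lecture satisfies

$$r|D|\le w'(1+\kappa\zeta)+o(1),\qquad\|r\,h(D)-Q\|\le w'\zeta(1+\kappa\beta)+o(1).$$

So (3) equals $Q(u-u_A)$ up to an error $O(\zeta)+o(1)$, uniformly in $A$ and $u$. The sphere of radius $\eta/(1+\eta)$ around $u_A$ lies in $B$. Since $Q\succeq\eta\gamma I$, the gradient points strictly outward on this sphere when $\zeta$ and $r$ are small. The convex objective therefore has its minimizer inside the sphere, and $A$ succeeds. Let $\zeta\to0$, then $\eta\to0$, then $w\to\Gamma(S)$.

(2) Take optimal lectures $D$ of size $n$, along a subsequence with $rn\to w<\infty$. If $w=0$, Lemma 2 shows that $S$ is a point, so $\Gamma(S)=0$. Otherwise $n\to\infty$, while $a(D)$ stays bounded by Lemma 2. Along a further subsequence $a(D)\to c$ and $(a(D),h(D))/n\to(0,H)$, so $H\in\mathcal H$. Passing to the limit in (2) gives $S\subseteq c+wHB$. ■

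### 2.1 Case Study 1: Gaussian Learners

Let $Z=\mathbb R^d$ and $\ell(\theta,z)=\|\theta-z\|^2/(2\sigma^2)$. A student with prior $N(\mu_A,\sigma_0^2I)$ who reports the posterior mean has pull $(\mu_A-\theta^*)/\sigma_0^2$. Here $t(g)=1$ for $g\ne0$ and $\mathcal H=\{sI:0\le s\le\sigma^{-2}\}$. Thus $\Gamma(S)$ is $\sigma^2$ times the circumradius of $S$. Partitioning becomes a relative of clustering to minimize the sum of radii [Charikar and Panigrahy, 2004].

### 2.2 Case Study 2: Least Squares Learners

Let $\ell(\theta,(x,y))=\frac12(\theta^\top x-y)^2$ with $\|x\|\le1$ and $y\in\mathbb R$. "Least squares" will always refer to this pool, with any regularizers satisfying (A2). Again $t(g)=1$ for $g\neq0$. Now $\omega=0$ and $\mathcal H=\{H\succeq0:\operatorname{tr}H\le1\}$. So $\Gamma(S)$ is the least sum of semi-axes of an ellipsoid containing $S$, and orthogonal projections do not increase it.

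For a matrix $M$ with $d$ rows, let $E(M)=(MM^\top)^{1/2}B$ be the image under $M$ of the unit ball. Its semi-axes sum to the nuclear norm $\|M\|_*$. By the triangle inequality for that norm,

$$\Gamma\big(E([M_1|\cdots|M_n])\big)\le\sum_j\|M_j\|_*.\tag{4}$$

Parts 1 and 2 of the next lemma parallel facts that Nikolov and Tang [2023] prove for the Frobenius norm.

**Lemma 4** *For least squares:*

1. *$\Gamma(S+S')^{2/3}\le\Gamma(S)^{2/3}+\Gamma(S')^{2/3}$.*
2. *If a random point of $S$ has covariance $\Sigma$, then $\Gamma(S)\ge(\operatorname{tr}\Sigma^{1/3})^{3/2}$.*
3. *A compact subset $S$ of a $q$-dimensional flat has $q$-volume at most that of a $q$-ball of radius $\Gamma(S)/q$. A $q$-ball of radius $s$ has $\Gamma=qs$.*

**Proof:** (1) For $0<p<1$ we have $HB+H'B\subseteq E([H/\sqrt p\,|\,H'/\sqrt{1-p}])$. Apply (4) and minimize over $p$.

(2) Let $S\subseteq c+HB$. Adding a small multiple of $I$, we may take $H\succ0$. Then $\operatorname{tr}(H^{-2}\Sigma)\le1$. In an eigenbasis of $H$, Jensen's and Hölder's inequalities give

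$$\operatorname{tr}\Sigma^{1/3}\le\sum_i\Sigma_{ii}^{1/3}\le\Big(\sum_iH_{ii}\Big)^{2/3}\Big(\sum_i\Sigma_{ii}/H_{ii}^2\Big)^{1/3}\le(\operatorname{tr}H)^{2/3}.$$

(3) Project an enclosing ellipsoid onto the flat, and apply the arithmetic-geometric mean inequality to its semi-axes. For a ball this gives $\Gamma\ge qs$, and the reverse inequality is clear. ■

## 3 Optimal Partitioning of a Sampled Class

Tutoring $N$ students takes $O(N)$ items, and a lecture takes $O(1/r)$. The two compete when $Nr$ is of constant order. We solve this regime first.

**Definition 3** *A compactly supported distribution $P$ on $\mathbb R^d$ has dimension greater than one if, for some $\alpha>1$,*

$$I_\alpha=\iint\|g-g'\|^{-\alpha}\,dP(g)\,dP(g')<\infty.$$

Any bounded, compactly supported density on a flat of dimension at least two qualifies, with $\alpha=3/2$. By Frostman's lemma, a compact set carries such a distribution exactly when its Hausdorff dimension exceeds one [Mattila, 1995].

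**Theorem 1** *Assume (A1)–(A3). Let $\mathbb A$ consist of $N$ students whose pulls are the first $N$ terms of an i.i.d. sequence from a distribution $P$ of dimension greater than one. Let $\epsilon\to0$ along a sequence with $N\sqrt\epsilon\to\tau\in(0,\infty)$. Then the following hold almost surely.*

1. *For all large $N$, every optimal partition and every $m\ge1$, all but $CNm^{-(\alpha-1)/2}$ students are either alone in their section or in one of the $m$ sections whose pull sets have the largest diameters. The constant $C$ does not depend on $m$ or $N$.*
2. *$\sqrt\epsilon\,PTD_{\mathbb A,\epsilon}$ converges to*

$$\Psi(\tau)=\inf_{m\ge0,\ S_1,\dots,S_m\ \mathrm{compact}}\left\{\sum_{j=1}^m\Gamma(S_j)+\tau\int_{\mathbb R^d\setminus\bigcup_jS_j}t\,dP\right\}.\tag{5}$$

**Proof:** Almost surely the empirical distribution of the pulls $g_1,\dots,g_N$ converges weakly to $P$. By the strong law for U-statistics [Hoeffding, 1961], almost surely

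$$\sum_{i\ne i'}\|g_i-g_{i'}\|^{-\alpha}\le2I_\alpha N^2\quad\text{for all large }N.\tag{6}$$

Let $t_{\max}$ bound $t$ on the support of $P$.

*Part 1.* An optimal partition costs at most $t_{\max}N$ and has at most $N$ sections. Let $\delta_1\ge\delta_2\ge\cdots$ be the diameters of their pull sets. By Lemma 2, $\sum_j\delta_j\le2C_0r(t_{\max}+1)N\le L$ for a constant $L$. Hence $\delta_j\le L/m$ for $j>m$, and

$$\sum_{j>m}\delta_j^\alpha\le L^\alpha m^{1-\alpha}.$$

Suppose section $j$ has $q_j\ge2$ students, and let $e_j$ be the contribution of its own pairs to (6). Then $e_j\ge q_j(q_j-1)\delta_j^{-\alpha}$, so $q_j\le(2\delta_j^\alpha e_j)^{1/2}$. By Cauchy–Schwarz,

$$\sum_{j>m,\ q_j\ge2}q_j\le\big(2L^\alpha m^{1-\alpha}\big)^{1/2}\big(2I_\alpha N^2\big)^{1/2}=CNm^{-(\alpha-1)/2}.$$

*Part 2, upper bound.* Fix $S_1,\dots,S_m$. Assign each student whose pull lies in some $S_j$ to one such $j$, and tutor the others exactly. By Lemma 3 and the strong law, $r$ times the total cost is at most the expression in braces in (5), plus $o(1)$. Apply this to a sequence of families approaching the infimum.

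*Part 2, lower bound.* Fix $m$, and take optimal partitions along a subsequence attaining $\liminf r\,PTD_{\mathbb A,\epsilon}$. Pass to a further subsequence along which the pull sets of the first $m$ sections converge to compact sets $S_j$. If there are fewer than $m$ sections, use all of them. By Lemma 3 these sections cost at least $(\sum_j\Gamma(S_j)-o(1))/r$.

For $\eta>0$ define

$$O_\eta=\Big\{g:\operatorname{dist}\Big(g,\bigcup_jS_j\Big)>\eta\Big\},\qquad t_\eta(g)=\min\{|D|:\|a(D)-g\|\le\eta\}.$$

By the closedness in (A3), $t_\eta\mathbf 1_{O_\eta}$ is lower semicontinuous. As $\eta\downarrow0$ it increases to $t$ on the complement of $\bigcup_jS_j$.

For large $N$, no student with pull in $O_\eta$ is in the first $m$ sections. By Part 1, all but $CNm^{-(\alpha-1)/2}$ of these students are alone. A lone student $A$ receives at most $t_{\max}$ items. For small $r$, Lemma 2 then gives $\|a(D)-g_A\|\le\eta$, so $A$ receives at least $t_\eta(g_A)$ items. The portmanteau theorem yields

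$$\liminf r\,PTD_{\mathbb A,\epsilon}\ge\sum_j\Gamma(S_j)+\tau\int_{O_\eta}t_\eta\,dP-\tau t_{\max}Cm^{-(\alpha-1)/2}.$$

By monotone convergence, as $\eta\downarrow0$ the first two terms tend to a sum that is at least $\Psi(\tau)$. Now let $m\to\infty$. ■

The threshold of dimension one cannot be lowered. A uniform distribution on an interval $K$ has $I_\alpha<\infty$ for every $\alpha<1$. For Gaussian learners with $d=1$, formula (5) would give $\min\{\tau,\Gamma(K)\}$, which contradicts (1) for large $\tau$.

### 3.1 A Sampled Class in Case Study 2

**Corollary 1** *For least squares with $d\ge2$, suppose $P$ has a bounded, compactly supported density that is a nonincreasing function of $\|g-g_0\|$. Then*

$$\Psi(\tau)=\min_{s\ge0}\big\{ds+\tau P(\|g-g_0\|>s)\big\}.$$

*If $P$ is uniform on a ball of radius $\Delta$, then $\Psi(\tau)=\min\{\tau,d\Delta\}$.*

**Proof:** Let $\sum_j\Gamma(S_j)=ds$. Then $\sum_j(\Gamma(S_j)/d)^d\le s^d$, so by Lemma 4 the union of the $S_j$ has at most the volume of $g_0+sB$. That ball has the greatest probability among sets of its volume, and it costs $ds$. In the uniform case the objective is concave on $[0,\Delta]$, so its minimum is at an endpoint. ■

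For these populations it is asymptotically optimal to aim one lecture at the average student and tutor the outliers. In the uniform case the optimum jumps from fully personalized teaching to a single lecture at $N\approx d\Delta/\sqrt\epsilon$.

## 4 When One Lecture Is Optimal

We now consider classes that are too large to tutor.

**Definition 4** *Let $K$ be a compact convex set of dimension $k\ge2$. A class $\mathbb A$ fills $K$ if one of the following holds.*

- *$g(\mathbb A)=K$.*
- *$\mathbb A$ is sampled as in Theorem 1 from a bounded, almost everywhere positive density on $K$, and $N\sqrt\epsilon\to\infty$.*

*In the second case all limits are meant almost surely.*

Let $\Gamma_\pi(K)$ be the infimum of $\sum_j\Gamma(S_j)$ over finite covers of $K$. The next lemma shows that sections whose diameters shrink with $\epsilon$ bring no advantage.

**Lemma 5** *If $\mathbb A$ fills $K$, then $r\,TD_{\mathbb A,\epsilon}\to\Gamma(K)$ and $r\,PTD_{\mathbb A,\epsilon}\to\Gamma_\pi(K)$.*

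**Proof:** Lemma 3 gives the first limit and the upper bound in the second. For each integer $\tau$, the class eventually contains a sample of $\lfloor\tau/r\rfloor$ students; when $g(\mathbb A)=K$ we draw it from the uniform density. By Theorem 1,

$$\liminf r\,PTD_{\mathbb A,\epsilon}\ge T:=\sup_\tau\Psi(\tau).$$

Here $T\le\Gamma(K)<\infty$. It remains to show $\Gamma_\pi(K)\le T$. We work in the affine hull of $K$.

*Step 1: countably many sets cover almost all of $K$.* For each integer $\tau$ choose compact sets $S_j^\tau\subseteq K$ whose value in (5) is at most $T+1/\tau$. Order them by decreasing diameter, and pad the list with singletons. Since $t\ge1$ away from the origin, the uncovered part of $K$ has probability tending to zero as $\tau\to\infty$. The density is positive, so its volume tends to zero too.

By Lemma 1 the diameters have a sum bounded independently of $\tau$. Those with $j>m$ are therefore $O(1/m)$. Since $k\ge2$, the sets with $j>m$ have total volume $O(1/m)$, uniformly in $\tau$.

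Along a diagonal subsequence, each $S_j^\tau$ converges to a compact set $S_j$. By continuity of $\Gamma$, we have $\sum_j\Gamma(S_j)\le T$. Every neighborhood of $S_1\cup\dots\cup S_m$ eventually contains $S_1^\tau\cup\dots\cup S_m^\tau$, so it misses only $O(1/m)$ of the volume of $K$. Shrinking the neighborhood and letting $m\to\infty$ shows that $\bigcup_jS_j$ covers almost all of $K$.

*Step 2: the remaining points are cheap to cover.* Fix $\eta>0$. By Lemma 1, enlarge each $S_j$ to a convex set $O_j$, relatively open in $K$, with $\Gamma(O_j)\le\Gamma(S_j)+\eta2^{-j}$. Choose $m$ with $\sum_{j>m}\operatorname{diam}O_j\le\eta$, and put

$$X=\Big(K\setminus\bigcup_{j\le m}S_j\Big)\cup\bigcup_{j>m}O_j.$$

The set $X$ and its connected components $X_i$ are relatively open in $K$. Each $O_j$ with $j>m$ lies in one component, and the sets of this kind inside $X_i$ cover almost all of $X_i$.

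Take distinct $x,x'\in X_i$, and consider a hyperplane orthogonal to $x-x'$ that passes strictly between them. It meets $X_i$, because $X_i$ is connected. It meets $K$ in a convex set of dimension $k-1$, so it meets the relatively open set $X_i$ in positive $(k-1)$-volume. By Fubini's theorem, almost every such hyperplane meets some $O_j\subseteq X_i$ with $j>m$. Hence $\|x-x'\|$ is at most the total diameter of these $O_j$. It follows that $\sum_i\operatorname{diam}X_i\le\eta$.

The sets $O_1,\dots,O_m$ and the $X_i$ form an open cover of $K$. A finite subcover costs at most $T+\eta+\eta/\gamma$. Let $\eta\to0$. ■

We are left with finitely many large sections. Their ellipsoids may have unrelated shapes, and merging two of them can increase the cost. We treat them all at once with the following theorem.

**Plank theorem [Ball, 1991]** *Let $K=-K$ be a convex body, and let $f_1,\dots,f_n$ be linear functionals with $\max_Kf_j=1$. If the sets $\{x:|f_j(x)-b_j|\le s_j\}$, with $s_j\ge0$, cover $K$, then $\sum_js_j\ge1$.*

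**Theorem 2** *Assume (A1)–(A3). If $\mathbb A$ fills a centrally symmetric convex set $K$ of dimension at least two, then*

$$\lim\sqrt\epsilon\,PTD_{\mathbb A,\epsilon}=\lim\sqrt\epsilon\,TD_{\mathbb A,\epsilon}=\Gamma(K)>0.$$

*In particular, the gain tends to $1$.*

**Proof:** By Lemma 5 it suffices to show $\Gamma_\pi(K)\ge\Gamma(K)$. Translate so that $K=-K$. Suppose that finitely many ellipsoids $c_j+w_jH_jB$, with $H_j\in\mathcal H$, cover $K$.

Fix $0<w<\Gamma(K)$. For each $j$ the definition of $\Gamma$ gives $K\not\subseteq wH_jB$. By separation there is a vector $v_j$ with

$$\max_{x\in K}v_j^\top x=1>w\|H_jv_j\|.$$

The $j$th ellipsoid then lies in the plank $\{x:|v_j^\top(x-c_j)|\le w_j/w\}$. The plank theorem, applied in the span of $K$, gives $\sum_jw_j\ge w$. Let $w\to\Gamma(K)$. ■

The last step belongs to a line of inequalities that bound a body by the copies of it inscribed in the members of a cover [Kadets, 2005; Akopyan and Karasev, 2012]. Here it says that the curvature of one section's lecture, scaled up to the whole budget and recentered, already serves everyone.

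### 4.1 One Lecture in Case Study 1

For Gaussian learners symmetry is unnecessary. Two intersecting balls lie in a ball whose radius is the sum of theirs. Repeating this standard merging step turns any finite cover of a connected set by balls into one ball of no greater cost, so $\Gamma_\pi=\Gamma$. By Lemma 5, the gain tends to $1$ whenever the prior means fill a convex set of dimension at least two. On an interval with $d=1$, it tends to $1+\sigma^2/\sigma_0^2$.

### 4.2 One Lecture in Case Study 2

Give each feature its own ridge weight: $R(\theta)=\frac12\sum_i\lambda_i\theta_i^2$. Let the class contain every choice of $\lambda_i\in[\lambda_i^L,\lambda_i^U]\subset(0,\infty)$. The pulls form a box with half-sides $b_i=(\lambda_i^U-\lambda_i^L)|\theta_i^*|/2$. Lemma 4 determines $\Gamma$, since the box is a sum of segments and a uniformly random vertex has covariance $\operatorname{diag}(b_i^2)$. If at least two of the $b_i$ are nonzero, Theorem 2 gives

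$$PTD_{\mathbb A,\epsilon}\sim TD_{\mathbb A,\epsilon}\sim\frac{\big(\sum_ib_i^{2/3}\big)^{3/2}}{\sqrt\epsilon}.$$

The saving in (1) thus disappears in the limit as soon as a second $b_i$ is positive, however small it is.

## 5 How Much Partitioning Can Save

Partitioning can help classes of other shapes. We first determine when it changes the order of growth. A set has *zero length* if it has countable covers of arbitrarily small total diameter.

**Proposition 1** *Assume (A1)–(A3), and let $G=g(\mathbb A)$ be compact with more than one point. The gain tends to infinity if $G$ has zero length, and stays bounded otherwise.*

**Proof:** By Lemma 3, $r\,TD_{\mathbb A,\epsilon}\to\Gamma(G)>0$. If $G$ has zero length, compactness gives finite covers of arbitrarily small total diameter. Lemmas 1 and 3 then give $r\,PTD_{\mathbb A,\epsilon}\to0$. Conversely, by Lemma 2 a partition of cost $n$ yields a cover of total diameter at most $2C_0r(2n+1)$. So $\liminf r\,PTD_{\mathbb A,\epsilon}=0$ forces zero length. ■

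For least squares we can also control how the gain depends on $d$. In the rest of this section $C$ denotes an absolute constant that may change from line to line.

### 5.1 Convex Classes in Case Study 2

**Theorem 3** *For least squares, if $\mathbb A$ fills a convex set $K$ of dimension at least two, then the limiting gain is at most an absolute constant.*

**Proof:** By Lemma 5 and homogeneity, it suffices to prove the following. If $K$ is covered by finitely many ellipsoids $c_j+H_jB$ whose traces $w_j=\operatorname{tr}H_j$ sum to $1$, then $\Gamma(K)\le C$. We may take $H_j\succ0$ and $w_1\ge w_2\ge\cdots$.

The ellipsoid $E=E([H_1|H_2|\cdots])$ contains every $H_jB$, and $\Gamma(E)\le1$ by (4). Let $V_m=\operatorname{span}(c_1,\dots,c_m)$, and take the least $m\ge0$ with $K\subseteq V_m+2E$. If $m=0$, then $\Gamma(K)\le2$. So assume $m\ge1$.

*A copy of $K$ avoids the large ellipsoids.* Let $\nu$ be the seminorm with unit ball $V_{m-1}+E$, and let $v$ maximize $\nu$ over $K$. By minimality of $m$, we have $\nu(v)>2$. The set $K'=(3v+K)/4$ lies in $K$, and on it

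$$\nu\ge\frac{3\nu(v)-\nu(v)}4>1.$$

So $K'$ misses the first $m-1$ ellipsoids. It is covered by the others, each of which has $w_j\le1/m$.

*This copy is thin.* Pick $x_0\in K'$. Let $x_q$ be a point of $K'$ farthest from the affine hull of $x_0,\dots,x_{q-1}$, and let $b_q$ be its distance. Then $b_1\ge b_2\ge\cdots$. If $b_q>0$, the simplex with vertices $x_0,\dots,x_q$ lies in $K'$ and has $q$-volume at least $b_q^q/q!$. A unit ball in any dimension has volume below $6$, so Lemma 4 gives

$$b_q^q\le6\,q!\sum_{j\ge m}(w_j/q)^q\le6\,m^{1-q}.$$

Thus $b_1\le6$ and $b_2\le6/\sqrt m$. For $q=\lceil\log_2m\rceil+1$ we also get $b_{q+1}\le12/m$. Splitting $x-x_0$ into orthogonal components shows that $K'-x_0$ lies in the sum of three balls. They have radii $6$, $6/\sqrt m$ and $12/m$, and dimensions at most $1$, $q$ and $d$.

Let $\Pi$ be the orthogonal projection onto $V_m$, which has dimension at most $m$. The projections of the three balls have $\Gamma$ at most $6$, $6q/\sqrt m$ and $12$. By Lemma 4, $\Gamma(\Pi K)=4\Gamma(\Pi K')\le C$. Finally $K\subseteq\Pi K+2(I-\Pi)E$, so $\Gamma(K)\le C$. ■

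### 5.2 Connected Classes in Case Study 2

We need a bound for curves. Its proof follows the Fourier method for isoperimetric inequalities, as in [Schoenberg, 1954].

**Lemma 6** *For least squares, a closed curve of length $L$ in $\mathbb R^d$ has $\Gamma\le CL\log(2d)$.*

**Proof:** Parametrize the curve at constant speed on $[0,2\pi]$ as

$$c+\sum_{j\ge1}(p_j\cos js+q_j\sin js).$$

Parseval's identity gives $\sum_jj^2(\|p_j\|^2+\|q_j\|^2)\le L^2$. Let $\Lambda=\sum_{j\le d^2}1/j$, and let $M$ have the columns $\sqrt j\,p_j$ and $\sqrt j\,q_j$ for $j\le d^2$. The first $d^2$ terms of the series sum to $Mu(s)$ with $\|u(s)\|=\sqrt\Lambda$. By Cauchy–Schwarz the column norms of $M$ sum to at most $\sqrt{2\Lambda}\,L$. By (4), this part of the curve has $\Gamma\le\sqrt2\,\Lambda L$.

The rest of the series has norm at most $L(\sum_{j>d^2}j^{-2})^{1/2}\le L/d$, so it has $\Gamma\le L$. Lemma 4 combines the two parts. ■

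**Theorem 4** *For least squares, if $G=g(\mathbb A)$ is compact and connected with more than one point, then*

$$\limsup_{\epsilon\to0}\frac{TD_{\mathbb A,\epsilon}}{PTD_{\mathbb A,\epsilon}}\le C(1+\lambda)\log(2d).$$

*Conversely, for every $d\ge2$ and $\lambda>0$ there is such a class, with regularizers $\frac\lambda2\|\theta-\mu_A\|^2$, for which*

$$\liminf_{\epsilon\to0}\frac{TD_{\mathbb A,\epsilon}}{PTD_{\mathbb A,\epsilon}}\ge\frac2\pi\max\{1,\lambda\}\sum_{j=1}^{\lfloor d/2\rfloor}\frac1j.$$

**Proof:** *Upper bound.* Take an optimal partition of cost $n$, with at most $n+1$ sections and lectures $D_j$. For small $r$ we have $n\ge1$. By (2), the compact sets

$$U_j=a(D_j)+H_jB+r\lambda B,\qquad H_j=r\,h(D_j),$$

cover $G$, and each of them meets $G$. Give section $j$ the weight $w_j=r(|D_j|+\lambda)$. Then $\operatorname{tr}H_j\le w_j$ and $\operatorname{diam}U_j\le2w_j$, and the total weight is

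$$T=\sum_jw_j\le2(1+\lambda)rn.$$

Since $G$ is connected, so is the intersection graph of the $U_j$. Choose a rooted spanning tree. Pick a point $p_j\in U_j$ for each node, lying also in the parent's set when $j$ is not the root. We use the heavy path decomposition of Sleator and Tarjan [1983]. Let $W_j$ be the weight of the subtree at $j$. Among the children of each node, call one of greatest $W$ *heavy*. Passing to any other child at least halves $W$.

Let $x\in U_j$, and let $j_0,\dots,j_q=j$ be the path from the root. Write

$$x-p_{j_0}=\sum_{i<q}(p_{j_{i+1}}-p_{j_i})+(x-p_{j_q}).$$

The term with index $i$ lies in $U_{j_i}-U_{j_i}$. We divide the terms into three groups.

1. *Steps to a heavy child.* Their sum $y_j$ depends only on $j$. From a node $l$ to its heavy child, $y$ changes by at most $2w_l$. To any other child it does not change. All the $y_j$ therefore lie on a tree of segments of total length at most $2T$, hence on a closed curve of length at most $4T$. By Lemma 6 they form a set with $\Gamma\le CT\log(2d)$.

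2. *Other terms with $W_{j_i}>T/d$.* By the halving property there are at most $m=\log_2(2d)$ of them. They come from distinct nodes, so their sum lies in $2\sqrt m\,E([H_1|H_2|\cdots])+2mr\lambda B$. By (4) the first set has $\Gamma\le2\sqrt m\,T$. The second has $\Gamma=o(1)$.

3. *Other terms with $W_{j_i}\le T/d$.* Their nodes lie in a single subtree of weight at most $T/d$. Their sum lies in $(2T/d)B$, which has $\Gamma=2T$.

So $G-p_{j_0}$ lies in the Minkowski sum of these sets, and Lemma 4 gives

$$\Gamma(G)\le CT\log(2d)+o(1)\le C(1+\lambda)\,rn\log(2d)+o(1).$$

The bound follows because $r\,TD_{\mathbb A,\epsilon}\to\Gamma(G)>0$.

*Lower bound.* Let $G$ be the closed curve

$$\varphi(s)=\big(j^{-3/2}\cos js,\ j^{-3/2}\sin js\big)_{j=1}^{\lfloor d/2\rfloor},\qquad0\le s\le2\pi,$$

padded with a zero if $d$ is odd. The student with $\mu_A=\theta^*+\varphi(s)/\lambda$ has pull $\varphi(s)$. Put $\Lambda=\sum_{j\le d/2}1/j$. The curve has length $L=2\pi\sqrt\Lambda$. For uniform $s$ its covariance is diagonal, with each entry $j^{-3}/2$ occurring twice. Lemma 4 gives $\Gamma(G)\ge2\Lambda^{3/2}$.

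We compare this with two partitions. For the first, cut the curve into $\lceil L/(2\lambda r)\rceil$ arcs of length at most $2\lambda r$. Teach each arc with one item whose gradient $a(D)$ is the arc's midpoint. Every student succeeds, since

$$\|A(D)-\theta^*\|=\big\|(h(D)+\lambda I)^{-1}(g_A-a(D))\big\|\le r.$$

For the second, cut the curve into equal arcs of length $\delta$, independent of $r$. Each arc lies within $O(\delta^2)$ of a segment of length $\delta$. By Lemma 4 it has $\Gamma\le(1+o(1))\delta/2$ as $\delta\to0$. Apply Lemma 3 and then let $\delta\to0$.

Together the two partitions give $\limsup r\,PTD_{\mathbb A,\epsilon}\le L/(2\max\{1,\lambda\})$. Dividing $2\Lambda^{3/2}$ by this quantity completes the proof. ■

## 6 Discussions

Zhu *et al.* [2017] asked what happens when the teacher does not know the students and has to probe them. Theorem 2 settles one case. The lecture of Lemma 3 is built from the set $K$ alone, yet it asymptotically matches the best partition chosen with full knowledge of every student. For large symmetric convex classes of dimension at least two, a placement test has no first-order value to a teacher who knows $K$.

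Our results have limits. They concern $\epsilon\to0$ with $d$ fixed, and we give no rate of convergence. At moderate accuracy a very thin class may still behave like a one-dimensional one. Assumption (A1) excludes the hinge loss, and (A3) excludes finite pools. The students also share one loss and one representation of the inputs.

For convex classes without symmetry, we proved a limiting gain of exactly $1$ for Gaussian learners, but only a constant bound for least squares. Gain $1$ for all losses would follow from one geometric statement: in any finite convex cover of $K$, the largest homothetic copies of $K$ inside the covering sets have ratios summing to at least one. That statement contains the affine plank conjecture of Bang [1951]. See Akopyan and Karasev [2012] and Bakaev and Yehudayoff [2026] for partial results.

In summary, for smooth regularized learners at high accuracy, the value of grouping is governed by the geometry of the pulls. Small sections can be optimal when the pulls lie along a curve. For sampled populations of higher dimension they give way to a few lectures and individual tutoring, and a large symmetric convex class needs only one lecture.
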